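# The Price of Commitment in Matching with Choice: When Fixed Menus Compete with Adaptive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A health system that rematches patients can send every patient a fixed menu of providers, or it can revise its offers as providers fill up. We determine, up to constant factors, how much patient surplus fixed menus can lose. Throughout, utilities are independent across patients and independent of the response order.

If each patient's utility vector is jointly log-concave, fixed menus attain at least 1/243 of the surplus of the best adaptive policy. This holds for any correlation across providers, capacities, menu limit and response order. The guarantee extends, with a constant depending on κ, to all (−κ)-concave distributions with κ < 1. This threshold is sharp. At κ = 1, with M providers, minimum capacity c and a menu limit of at least two, the worst-case ratio is Θ(M^{1/(c+1)}), the same as for unrestricted distributions.

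The main tool is a dimension-free pruning lemma, proved by combining a greedy polymatroid construction, optimal transport and Borell's inequality. When the noise is also independent across options and log-concave, we give a randomized polynomial-time 500-approximation for menu design, assuming that basic integrals of the noise can be evaluated. Neither guarantee restricts competition for providers.

## 1 Introduction

When a primary care provider leaves a practice, many patients need a new provider at once, and the remaining providers have few openings. Raman and Wiberg (2025) model this as a menu design problem. The platform sends each patient a short, personalized list. Patients reply one at a time, and each takes her favorite listed provider who still has room. The lists are never revised, so they can be reviewed and sent in a single batch.

Their analysis shows that optimal menus are NP-hard to find, and that offering one provider per patient has minimax-optimal additive regret up to a constant. They also propose an algorithm, SAM, which uses shadow prices to offer more choice. Its regret guarantee assumes that no provider is offered to more patients than it can accept. Two questions therefore remain for congested markets. How much does the platform lose by fixing menus in advance? Can it compute fixed menus that compete with the best ones for the market at hand?

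The difficulty in both questions comes from second choices. A scarce provider can safely appear on a menu if another listed provider draws away the patients who value the scarce one only slightly. We say that the other provider *shields* the scarce one. When the shield fills up, an adaptive platform withdraws the scarce provider. A fixed menu cannot, and patients who gain little may then use up capacity that is valuable to others.

We show that this effect can cost a polynomial factor, and we identify the point on Borell's scale of tail conditions at which it starts to do so. Our contributions are the following. All of them assume that utilities are independent across patients and of the response order, and measure surplus over the exit option.

1. We determine the worst-case *price of commitment*, the ratio of the best adaptive surplus to the best fixed surplus. With $M$ providers, minimum capacity $c$ and menu limit $k\ge2$, it is $\Theta(M^{1/(c+1)})$ (Theorem 1).
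2. We prove that the price is at most 243 when each patient's utilities are jointly log-concave, with arbitrary correlation across providers. For $(-\kappa)$-concave utilities, the worst-case price is bounded independently of market size exactly when $\kappa<1$ (Theorem 2 and Corollary 1). This is our main result.
3. For log-concave noise that is independent across options, we compute fixed menus within a factor of 500 of every adaptive policy from one polynomial-size linear program (Theorem 3). To our knowledge, this is the first constant-factor approximation for this menu design problem that allows congestion.

## 2 Literature Review

We draw on work in three areas: menus in matching markets, assortment optimization with inventories, and screening without transfers.

### 2.1 Menus in Matching Markets

The model is due to Raman and Wiberg (2025), whose guarantees are additive and relative to an omniscient planner. Ours are multiplicative and relative to the best policy that must let patients choose. Ashlagi and Shi (2016) and Shi (2022) reduce welfare maximization without money to randomized menu selection in large markets. Their programs are the closest antecedents of our benchmark. In the large-market limit, however, capacities need only hold in expectation, so a shield never fails by chance. Ashlagi et al. (2022) obtain a constant-factor approximation for two-sided menus when the objective is the number of matches.

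### 2.2 Assortment Optimization

Our benchmark is the welfare version of the choice-based linear program of Gallego et al. (2004) and Liu and van Ryzin (2008). For revenue, policies that ignore the remaining inventory have constant-factor guarantees; see Fadin and Topaloglu (2026) and the references there. When a product earns the same revenue from every buyer, a substitute purchase is as good as the purchase it displaces. This fails for patient surplus, and Theorem 1 shows that the conclusion fails as well. We borrow from Feldman, Gravin and Lucier (2015) the idea of pricing an item by its contribution to a benchmark solution. Our prices are never charged to patients.

### 2.3 Screening without Transfers

Hartline and Roughgarden (2008) show that a monotone hazard rate makes costly screening useless in one dimension. Goldner, Lundy and Tsilivis (2026) and Cai, Li and Wu (2026) give constant-factor approximations to multidimensional consumer surplus. They use burnt payments or artificial currency and assume independence across items. For one patient and given shadow prices, our problem is a form of delegated choice (Armstrong and Vickers 2010; Khodabakhsh, Pountourakis and Taggart 2024).

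Caplin and Nalebuff (1991) applied the inequalities of Prékopa and Borell to the regions in which a consumer picks a given product. Our proof also uses semi-discrete optimal transport (Aurenhammer, Hoffmann and Aronov 1998), displacement interpolation (McCann 1997) and the polymatroid greedy algorithm (Edmonds 1970). These tools are classical. What is new is their combination into a bound on shielding.

## 3 Patient–Provider Matching Model

This section sets out the market, the adaptive benchmark and the tail conditions.

### 3.1 Model Primitives

**Patients and providers.** There are $N$ patients and $M$ providers. Provider $j$ has integer capacity $c_j\ge1$, and $c=\min_jc_j$. Patient $i$ has utility $\theta_{ij}$ for provider $j$ and $\theta_{i0}$ for the exit option. Her advantage from $j$ is $\Delta_{ij}=\theta_{ij}-\theta_{i0}$. The vectors $\Delta_i\in\mathbb R^M$ are integrable and independent across patients. The platform knows their distributions but not their realizations.

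**Menus and responses.** A fixed menu profile gives each patient a set of at most $k$ providers. Patients respond in an order drawn from an arbitrary distribution, independently of the utilities and of the platform's random choices. Provider $j$ is *acceptable* to $i$ if $\Delta_{ij}>0$. Each patient selects the best acceptable provider on her menu that has remaining capacity, with ties going to the lowest index. She exits if there is none.

**Objective.** The *surplus* is the expected sum of $\Delta_{ij}$ over matched pairs. When exit utilities are nonnegative, an approximation guarantee for surplus implies the same guarantee for total utility.

Suppose that patient $i$ selects from a set $S$ of providers, all available. We write

$$
\begin{aligned}
q_{ij}(S)&=\Pr(i\text{ selects }j), &
y_{ij}(S)&=\mathbb E[\Delta_{ij}\mathbf 1\{i\text{ selects }j\}],\\
W_i(S)&=\mathbb E\max_{j\in S}\Delta_{ij}^+=\sum_{j\in S}y_{ij}(S), &
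f_i(S)&=\Pr(\text{some }j\in S\text{ is acceptable}).
\end{aligned}
$$

Empty maxima are zero. The function $f_i$ is monotone and submodular. We omit $i$ when discussing one patient, and write $z(T)=\sum_{j\in T}z_j$ for a vector $z$.

### 3.2 Fixed and Adaptive Menus

An *adaptive policy* picks each menu when the patient responds, using the history so far. Let $\mathrm{FIX}$ and $\mathrm{ADP}$ be the optimal fixed and adaptive surplus. The price of commitment is $\mathrm{ADP}/\mathrm{FIX}$. We prove our guarantees against the following program, in which $S$ ranges over sets of size at most $k$:

$$
\mathrm{LP}=\max_{x\ge0}\Big\{\sum_{i,S}x_{iS}W_i(S):\ \sum_Sx_{iS}\le1\ \ \forall i,\quad \sum_{i,S}x_{iS}\,q_{ij}(S)\le c_j\ \ \forall j\Big\}.\tag{1}
$$

**Proposition 1 (Benchmark).** $\mathrm{FIX}\le\mathrm{ADP}\le\mathrm{LP}$.

*Proof.* Fixed menus are a special case of adaptive policies. Given an adaptive policy, let $S_i$ be the set of offered and available providers when $i$ responds. This set is independent of $\Delta_i$. With $x_{iS}=\Pr(S_i=S)$, the objective of (1) is the policy's surplus, and the left side of the $j$th capacity constraint is the expected number of matches to $j$. ∎

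The proof uses only that $S_i$ is independent of $\Delta_i$. It therefore covers policies that choose the response order or observe the other patients' utilities. When $k=M$ and ties have probability zero, it also covers lotteries over deterministic, strategy-proof, individually rational mechanisms without money. Such a mechanism gives each patient her favorite option from a set determined by the others' reports.

An omniscient planner is too strong a benchmark for a constant ratio. With one slot and $N$ independent unit-exponential advantages, $\mathrm{LP}=1$, while the planner obtains about $\ln N$.

### 3.3 Tail Conditions

For $a,b>0$ and $s\in(0,1)$, define

$$
\mathsf M_\kappa^s(a,b)=\big((1-s)a^{-\kappa}+sb^{-\kappa}\big)^{-1/\kappa}\quad(\kappa>0),\qquad \mathsf M_0^s(a,b)=a^{1-s}b^s.
$$

A distribution $P$ on $\mathbb R^d$ is *$(-\kappa)$-concave* if

$$
P(E)\ge\mathsf M_\kappa^s\big(P(A),P(B)\big)\tag{2}
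$$

for all $s\in(0,1)$ and all Borel sets with $P(A),P(B)>0$ and $E\supseteq(1-s)A+sB$. The case $\kappa=0$ is log-concavity, and the class grows with $\kappa$. We use three facts from Borell (1974, 1975).

- **(B1)** A density $\varphi$ on $\mathbb R^d$ defines a $(-\kappa)$-concave distribution if $\varphi^{-1/(d+1/\kappa)}$ is convex, taking the value $+\infty$ where $\varphi=0$. For $\kappa=0$, the condition is that $-\log\varphi$ is convex.
- **(B2)** Affine maps preserve $(-\kappa)$-concavity.
- **(B3)** A $(-\kappa)$-concave distribution on $\mathbb R$ is a point mass or has a density.

The log-concave class includes independent uniform noise, the Gumbel noise of the logit model, and Gaussian noise with any covariance. Multivariate Student noise with $\nu$ degrees of freedom has $\kappa=1/\nu$. Conditioning on a convex set, such as a box around the platform's estimates, preserves each class.

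## 4 Limits of Fixed Menus

We first find the price of commitment when the tails are unrestricted.

**Theorem 1 (Worst-Case Price of Commitment).**

(a) In every market, $\mathrm{LP}\le13\,M^{1/(c+1)}\,\mathrm{FIX}$.

(b) For all $c\ge1$ and $M\ge k\ge2$, there is a market with bounded utilities, all capacities equal to $c$, and uniformly random response order in which
$$\mathrm{ADP}\ge\tfrac1{200}(M-1)^{1/(c+1)}\,\mathrm{FIX}>0.$$
The market can be chosen so that every $\Delta_i$ is $(-1)$-concave. Alternatively, it can be chosen so that all utilities are independent and each takes at most two values.

The proof is in Appendix A. The market in part (b) has one hub provider and $M-1$ groups of patients, each with a local provider. Almost all surplus comes from rare patients who value the hub highly. Most patients who accept the hub prefer their local provider, which therefore acts as a shield. With fixed menus, a few groups overflow early and fill the hub. The adaptive policy avoids this by withdrawing the hub from any group whose local provider is full.

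## 5 Fixed Menus under Concavity

We now show that the gap in Theorem 1(b) cannot occur when $\kappa<1$.

### 5.1 Bounding the Value of Shielding

Fix one patient with $(-\kappa)$-concave $\Delta$ and a menu $S$. Write $q_j=q_j(S)$ and $y_j=y_j(S)$. For $K>1$, call $D\subseteq S$ *$K$-shielded* if $q_j>0$ for all $j\in D$ and

$$f(T)\ge K\sum_{j\in T}q_j\qquad\text{for every }T\subseteq D.$$

In words, every part of $D$ is acceptable at least $K$ times as often as it is selected. For $s\in(0,1)$, put

$$\Gamma=(1-s)\,\mathsf M^s_\kappa(1,K).$$

**Lemma 1 (Shielding Inequality).** If $D$ is $K$-shielded, then $W(D)\ge\Gamma\sum_{j\in D}y_j$. In particular, $D$ contributes at most $W(S)/\Gamma$ to the value of $S$.

To prove this, we introduce fictitious tolls under which the demand for each $j\in D$ rises to almost $Kq_j$. We then take weighted averages of the types who select $j$ from $S$ and the types who select $j$ under the tolls. The averaged regions are disjoint, because they lie in the demand regions for intermediate tolls. By (2), they are also large. Adding up their value gives the bound (full proof in Appendix B).

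The next lemma removes a shielded set and controls every fallback choice among the remaining providers.

**Lemma 2 (Pruning).** For any prices $\lambda\ge0$, there is a set $S'\subseteq S$ with

$$
\sum_{j\in S'}y_j\ge\Big(1-\frac1\Gamma\Big)W(S),\qquad
\mathbb E\max\{\lambda_j:j\in S',\ \Delta_j>0\}\le K\sum_{j\in S}\lambda_jq_j.
$$

The second bound concerns the most expensive acceptable provider. It therefore applies whichever providers are full when the patient responds.

*Proof.* Discard the providers with $q_j=0$, which also have $y_j=0$. Number the rest $1,\dots,n$ so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Define successively

$$z_j=\min\Big\{Kq_j,\ \min_{T\subseteq[j-1]}\big(f(T\cup\{j\})-z(T)\big)\Big\}.\tag{3}$$

By induction and the monotonicity of $f$, we have $z\ge0$ and $z(T)\le f(T)$ for all $T$. Let $S'=\{j:z_j<Kq_j\}$. The set $[n]\setminus S'$ is $K$-shielded, so Lemma 1 gives the first bound.

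Call $T$ tight if $z(T)=f(T)$. If $A$ and $B$ are tight, then

$$f(A\cup B)\le f(A)+f(B)-f(A\cap B)\le z(A\cup B),$$

so their union is tight. By (3), every $j\in S'$ lies in a tight subset of $[j]$. Hence $S'\cap[r]$ lies in a tight subset of $[r]$, and $f(S'\cap[r])\le z([r])\le K\sum_{j\le r}q_j$. It follows that

$$
\mathbb E\max\{\lambda_j:j\in S',\Delta_j>0\}=\sum_{r=1}^n(\lambda_r-\lambda_{r+1})f(S'\cap[r])\le K\sum_j\lambda_jq_j.\qquad∎
$$

### 5.2 The Prune-and-Thin Algorithm

Choose $K$ and $s$ so that $\Gamma>1$, and let $\alpha=(1-1/\Gamma)/(2K)$.

**Algorithm 1 (Prune-and-Thin).** The input is a feasible solution $x$ of (1).

1. Set $b_j=\sum_{i,S}x_{iS}\,y_{ij}(S)$ and $\lambda_j=b_j/c_j$.
2. Independently for each patient $i$, draw the set $S$ with probability $\alpha x_{iS}$. Use the empty set with the remaining probability.
3. Offer her the subset $S'$ given by Lemma 2 at prices $\lambda$.

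The algorithm does not use the distribution of the response order. Given an explicit list of the nonzero entries of $x$ and oracles for $q$, $y$ and $f$, it runs in polynomial time, since (3) is a submodular minimization (Grötschel, Lovász and Schrijver 1981).

The following observation converts a bound on the prices of selected providers into a bound on congestion.

**Lemma 3 (Congestion Bound).** Suppose that menus are drawn in advance, independently across patients. Let $\pi_j$ be the probability that $j$ is full at the end.

(a) The set of providers available when $i$ responds is independent of her menu and utilities, and contains $j$ with probability at least $1-\pi_j$.

(b) For any $\lambda\ge0$, the sum $\sum_j\lambda_jc_j\pi_j$ is at most the expected total price of all selections.

*Proof.* The available set depends only on the order and on the other patients' menus and utilities. A provider that is full when $i$ responds is full at the end, which gives (a). A full provider $j$ has been selected $c_j$ times, which gives (b). ∎

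### 5.3 Performance Guarantee

**Theorem 2 (Bounded Price of Commitment).** Suppose that every $\Delta_i$ is $(-\kappa)$-concave with $\kappa<1$, and let $\gamma=\min\{1-\kappa,\frac12\}$. For all $N$, $M$, $k$, capacities and order distributions,

$$\mathrm{FIX}\ge\frac{\gamma^3}{2048}\,\mathrm{LP}.$$

If every $\Delta_i$ is log-concave, then

$$\mathrm{FIX}\ge\frac1{243}\,\mathrm{LP}.$$

With suitable $K$ and $s$, Algorithm 1 attains these fractions of the value of its input, in expectation, under every order distribution.

*Proof.* Let $B=\sum_jb_j$ be the value of $x$. By Lemma 3(b), Lemma 2 and the capacity constraints,

$$\sum_jb_j\pi_j\le\alpha K\sum_{i,S}x_{iS}\sum_j\lambda_jq_{ij}(S)\le\alpha K\sum_j\lambda_jc_j=\alpha KB.$$

Suppose that patient $i$ draws $S$ and would select $j$ from it. She does select $j$ whenever $j\in S'$ and $j$ is available. All her other selections have nonnegative advantage. By Lemma 3(a) and Lemma 2, the surplus is at least

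$$
\alpha\sum_{i,S}x_{iS}\sum_{j\in S'}y_{ij}(S)(1-\pi_j)\ \ge\ \alpha\Big(1-\frac1\Gamma-\alpha K\Big)B\ =\ \frac{(1-1/\Gamma)^2}{4K}\,B.\tag{4}
$$

For a given order distribution, some realization of the menus does at least as well as this average.

For $\kappa=0$, take $K=27$ and $s=2/3$. Then $\Gamma=3$, and (4) equals $B/243$.

For general $\kappa<1$, the classes are nested, so we may assume $\kappa\ge1/2$ and $\gamma=1-\kappa$. Take $s=1/2$ and $K=(4/\gamma)^{1/\kappa}$. Since $2^{-\gamma}\le1-\gamma/2$,

$$1/\Gamma=\big(2^{-\gamma}(1+\gamma/4)\big)^{1/\kappa}\le1-\gamma/4.$$

Also $K\le(4/\gamma)(4/\gamma)^{2\gamma}\le32/\gamma$, because $(4/\gamma)^{2\gamma}$ is increasing on $(0,\frac12]$. Thus (4) is at least $\gamma^3B/2048$. Taking $x$ optimal gives the bounds on FIX. ∎

Theorems 1 and 2 together locate the threshold.

**Corollary 1 (Sharp Threshold).** Fix $k\ge2$ and $c\ge1$. Consider markets with $M$ providers, minimum capacity $c$ and $(-\kappa)$-concave advantages. The worst-case price of commitment is $O((1-\kappa)^{-3})$ if $\kappa<1$, and is $\Theta(M^{1/(c+1)})$ if $\kappa\ge1$. The implied constants are absolute.

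## 6 Computing Menus under Independent Noise

Algorithm 1 needs a good solution of (1), which has exponentially many variables. We now give a complete algorithm under the following condition.

- **(I)** For each patient, $\theta_{i0},\dots,\theta_{iM}$ are independent and log-concave. Each provider utility has a density. The exit utility may be random or constant.

The distributions may differ across pairs. Condition (I) includes independent uniform, truncated normal, Gaussian and Gumbel noise around arbitrary estimates.

### 6.1 A Compact Relaxation

For a cutoff $\tau\in\mathbb R$, define

$$
a_{ij\tau}=\Pr(\theta_{ij}>\tau),\qquad
p_{ij\tau}=\Pr(\theta_{ij}>\max\{\tau,\theta_{i0}\}),\qquad
w_{ij\tau}=\mathbb E[\Delta_{ij}^+\mathbf 1\{\theta_{ij}>\tau\}].
$$

For patient $i$, we use the cutoffs at which some $a_{ij\tau}$ equals one of $\frac1{100M},\frac2{100M},\dots,1-\frac1{100M}$. There are fewer than $100M^2$ of them. Consider the program

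$$
\begin{aligned}
\max_{x\ge0}\quad&\sum_{i,j,\tau}w_{ij\tau}x_{ij\tau}\\
\text{s.t.}\quad&\sum_\tau x_{i\tau}\le1 &&\forall i,\\
&x_{ij\tau}\le x_{i\tau} &&\forall i,j,\tau,\\
&\sum_jx_{ij\tau}\le kx_{i\tau},\qquad 0.49\,x_{i\tau}\le\sum_ja_{ij\tau}x_{ij\tau}\le0.5\,x_{i\tau} &&\forall i,\tau,\\
&\sum_{i,\tau}p_{ij\tau}x_{ij\tau}\le2c_j &&\forall j.
\end{aligned}\tag{5}
$$

Here $x_{i\tau}$ is the probability of assigning cutoff $\tau$ to patient $i$, and $x_{ij\tau}$ is the probability of also listing $j$. The platform cannot enforce a cutoff. The two-sided constraint requires competition within the menu to produce it.

### 6.2 The Cutoff Algorithm

We use dependent rounding (Srinivasan 2001; Gandhi et al. 2006). Given $\xi\in[0,1]^M$ with $\sum_j\xi_j\le k$, it samples in polynomial time a set $S$ with $|S|\le k$, $\Pr(j\in S)=\xi_j$, and $\Pr(j,l\in S)\le\xi_j\xi_l$ for $j\ne l$.

**Algorithm 2 (Cutoff Menus).**

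1. Solve (5). Set $b_j=\sum_{i,\tau}w_{ij\tau}x_{ij\tau}$ and $\lambda_j=b_j/c_j$.
2. Independently for each patient, draw $\tau$ with probability $x_{i\tau}/55$. Offer nothing with the remaining probability.
3. Sample $S$ by dependent rounding with $\xi_j=x_{ij\tau}/x_{i\tau}$.
4. Offer the providers $j\in S$ with $p_{ij\tau}>0$ and $w_{ij\tau}/p_{ij\tau}\ge\lambda_j/6$.

**Theorem 3 (Constant-Factor Approximation).** Under condition (I), Algorithm 2 has expected surplus at least $\mathrm{LP}/500$, for all capacities, menu limits and order distributions. Given the cutoffs and the coefficients $a$, $p$ and $w$, it runs in polynomial time.

We prove this in Appendix C. Program (5) retains a $0.49$ fraction of LP. Under independence, the expected price of a patient's selection can be bounded directly in terms of her surplus, so the test in step 4 takes the place of Lemma 2.

## 7 Discussion

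The results have two implications for platform design.

**Insight #1: Correlated preferences do not by themselves call for adaptive offers.** Theorem 2 allows any covariance, while Theorem 1(b) can hold with fully independent noise. In our lower-bound markets, the large gap comes from a rare type with very high value for a provider that many others find marginally acceptable.

**Insight #2: A menu should be judged by its fallback choices.** A provider that is often acceptable but rarely selected appears to use little capacity, yet it receives the demand when other providers fill. Under log-concavity, Lemma 2 removes enough of these providers to bound this exposure while keeping two thirds of the menu's value.

**Limitations.** The constants are large and have not been optimized. Both algorithms give most patients an empty menu, so they establish guarantees and are not proposed for deployment as stated. We report no experiments. When noise is small relative to the surplus of a match, the additive guarantee of Raman and Wiberg (2025) for direct assignment is stronger than ours. For correlated utilities, we round a solution of (1) efficiently, but we do not know how to find a good one efficiently. It is also open whether the log-concave price of commitment tends to one as capacities grow, uniformly in $M$.

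## 8 Conclusion

Fixed menus can lose a polynomial factor because they cannot withdraw an option after its shield has filled. For $(-\kappa)$-concave utilities with $\kappa<1$, any menu can be pruned so that this risk is bounded while a constant fraction of its value remains. Fixed menus are then within a constant of every adaptive policy, and the conclusion fails at $\kappa=1$. Under independent log-concave noise, such menus can be computed from a single linear program.

## Appendix A: Proof of Theorem 1

### A.1 Upper Bound

Let $x$ solve (1) and put $\alpha=M^{-1/(c+1)}/(4e)$. Independently offer each patient $i$ the set $S$ with probability $\alpha x_{iS}$, and nothing otherwise. Her *first choice* is what she would select if her whole menu were available.

Fix $i$, and let $Z_l$ count the other patients whose first choice is $l$. It is a sum of independent indicators with mean at most $\alpha c_l$. A union bound over sets of $c_l+1$ patients gives

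$$\Pr(Z_l>c_l)\le\frac{(\alpha c_l)^{c_l+1}}{(c_l+1)!}\le(e\alpha)^{c+1}\le\frac1{16M}.$$

By Markov's inequality, $\Pr(Z_j\ge c_j)\le\alpha<1/10$.

If $Z_l\le c_l$ for all $l$, then by induction every patient before $i$ receives her first choice. If also $Z_j<c_j$, then $j$ is available to $i$. This event is independent of $i$'s menu and utilities, and has probability at least $1-\frac1{16}-\frac1{10}=0.8375$. The surplus is therefore at least $0.8375\,\alpha\,\mathrm{LP}\ge\mathrm{LP}/(13M^{1/(c+1)})$. ∎

### A.2 Lower Bound

**Instance construction.** Put $G=M-1$, $n=4cG$, $N=nG$ and $p=c/(2n)=1/(8G)$. There are $G$ groups of $n$ patients. Group $g$ has local provider $g$, and provider $M$ is the hub. No other provider is ever acceptable to the group. We require the following properties of each patient in group $g$.

1. With probability $p$ she is *ordinary*, meaning that $\Delta_g>\Delta_M>0$.
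2. With probability at most $1/(6N)$ she is *special*, meaning that $\Delta_M>\Delta_g^+$.
3. Otherwise, almost surely, she accepts neither provider.
4. The number $\omega=\mathbb E\Delta_M^+>0$ is the same for all patients, and $\mathbb E\Delta_g^+\le\omega/(2G)$.

*Independent utilities.* Put $r=1/(6N)$ and let $\eta>0$ be small. The local utility is $2\eta$. The hub utility is $1$ with probability $r$ and $\eta$ otherwise. The exit utility is $0$ with probability $p/(1-r)$ and $3\eta$ otherwise. All other utilities are zero. Properties 1–3 are immediate. Property 4 holds for small $\eta$, since $\omega\ge r(1-3\eta)$ and $\Delta_g\le2\eta$.

*$(-1)$-concave utilities.* Put $\zeta=1/(12N)$. For $Y\ge2$ and $\beta\in[0,1]$, draw $(u,v)$ with density proportional to $v^{-3}$ on the convex set

$$\{1\le v\le Y,\ -v\le u\le\beta\}.$$

Set $\Delta_g=u$, $\Delta_M=(u+\zeta v)/2$, and all other advantages to $-1$. By (B1) with $d=2$ and by (B2), $\Delta$ is $(-1)$-concave.

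The normalizing constant $\int_1^Y(v+\beta)v^{-3}dv$ lies in $[1-1/Y,\,3/2]$. The patient is ordinary if $u>\zeta v$, special if $|u|<\zeta v$, and accepts neither provider if $u\le-\zeta v$. Since $\int_1^Y2\zeta v^{-2}dv=2\zeta(1-1/Y)$, she is special with probability at most $2\zeta=1/(6N)$.

The probability of being ordinary is continuous in $\beta$. It is zero at $\beta=0$ and at least $\frac23(\frac38-\zeta)>\frac18$ at $\beta=1$. For each $Y$ we can thus choose $\beta$ so that it equals $p$. Finally, $\Delta_g\le1$, while integrating over $-\zeta v<u<0$ gives $\omega\ge\zeta^2(\ln Y)/6$. Property 4 holds for large $Y$.

Both instances are bounded. They can be rescaled and shifted so that utilities lie in $[0,1]$ and the noise is below any prescribed level.

**Adaptive surplus.** Offer $\{g,M\}$ to a patient of group $g$ while $g$ is available, and nothing afterward. Only special patients ever take the hub. Patient $i$ finds both providers available if no other patient is special and fewer than $c$ others in her group are ordinary. This has probability at least $1-\frac16-\frac{np}{c}=\frac13$. Hence $\mathrm{ADP}\ge N\omega/3$.

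**Fixed surplus.** Fix any menus, and suppose that $m$ patients are offered the hub. Let $A$ be the expected number of them who find it available. By property 4, the surplus is at most $\omega A+N\omega/(2G)$. We claim that

$$A\le24e\,N\,G^{-1/(c+1)}.\tag{6}$$

If $m<4cG=N/G$, this is immediate. Suppose that $m\ge4cG$. Generate the order by independent uniform response times in $[0,1]$, and condition on one of the $m$ patients responding at time $t$. Let $m_g$ count the other patients in group $g$ who are offered the hub. Then $\sum_g(m_g-c)^+\ge m-1-cG\ge m/2$.

Say that group $g$ *overflows* if at least $c+1$ of these patients are ordinary and respond before $t$. If the hub is still available at time $t$, each overflowing group has sent it at least one patient. So the hub is available only if fewer than $c$ groups overflow.

Groups overflow independently. Using $(c+1)!\le(2c)^{c+1}$ and $(1-p)^n\ge e^{-c}$, group $g$ overflows with probability at least

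$$\binom{m_g}{c+1}(tp)^{c+1}(1-p)^n\ge\Big(\frac{(m_g-c)^+\,t}{4en}\Big)^{c+1}.$$

Put $t_0=16eNG^{-1/(c+1)}/m$. By convexity, the expected number $\mu$ of overflowing groups satisfies

$$\mu\ge G\Big(\frac{mt}{8eN}\Big)^{c+1}=(2t/t_0)^{c+1}.$$

For $t\ge t_0$, this is at least $4c(t/t_0)^2$. Chebyshev's inequality then bounds the probability that the hub is available by $\mu/(\mu-c)^2\le\frac12(t_0/t)^2$. Integrating over $t$ and summing over the $m$ patients gives $A\le\frac32mt_0$, which is (6).

Thus $\mathrm{FIX}\le(24e+\frac12)N\omega G^{-1/(c+1)}\le66N\omega G^{-1/(c+1)}$. Comparing with the adaptive surplus proves part (b). ∎

## Appendix B: Proof of Lemma 1

Assume that $D$ is nonempty and fix $K'\in(0,K)$. All indices range over $D$, and $P$ denotes the distribution of $\Delta$.

**Step 1: Tolls.** For $h\in\mathbb R^D$, define

$$\Phi(h)=\mathbb E\max_j(\Delta_j-h_j)^++K'\sum_jq_jh_j.$$

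Write $h_j^-=\max\{-h_j,0\}$. The maximum inside the expectation is at least $\max\{h_j^-:\Delta_j>0\}$. Because $D$ is $K$-shielded, the latter has expectation

$$\int_0^\infty f(\{j:h_j^->t\})\,dt\ \ge\ K\sum_jq_jh_j^-.$$

Consequently,

$$\Phi(h)\ge K'\sum_jq_jh_j^++(K-K')\sum_jq_jh_j^-.$$

So $\Phi$ is nonnegative, continuous and coercive. Let $h$ be a minimizer.

**Step 2: Demand under the tolls.** For $j\ne l$, the difference $\Delta_j-\Delta_l$ is not almost surely constant. Otherwise one of the two providers would never be selected from $S$. By (B2) and (B3), the difference has no atoms. Define the disjoint sets

$$L_j=\{\Delta:\ \Delta_j\ge h_j,\ \ \Delta_j-h_j>\Delta_l-h_l\ \ \forall l\ne j\}.$$

The right and left derivatives of $\Phi$ in $h_j$ give

$$P(L_j\cap\{\Delta_j>h_j\})\le K'q_j\le P(L_j).$$

If $P(L_j)>K'q_j$, then $\Delta_j$ has an atom at $h_j$, and (B3) implies that $\Delta_j=h_j$ almost surely. Let $\nu_j=\mathbb E[\Delta_j\mid L_j]$. In either case, $P(L_j)(\nu_j-h_j)=K'q_j(\nu_j-h_j)$. Summing over $j$ gives $\Phi(h)=K'\sum_jq_j\nu_j$, and hence

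$$\sum_jq_j\nu_j\ge0.\tag{7}$$

**Step 3: Disjoint averages.** Let $H_j$ be the set of vectors $\Delta$ at which $j$ is selected from $S$. Then $P(H_j)=q_j$, and $\Delta_j\ge\Delta_l$ on $H_j$ for every $l\in D$. Adding $1-s$ times this inequality to $s$ times the strict inequality that defines $L_j$ shows that

$$(1-s)H_j+sL_j\ \subseteq\ E_j:=\{\Delta:\ \Delta_j-sh_j>\Delta_l-sh_l\ \ \forall l\ne j\}.$$

The sets $E_j$ are pairwise disjoint.

**Step 4: Value of the averages.** The upper $u$-quantile of a random variable $Z$, for $u\in(0,1)$, is the largest $t$ with $\Pr(Z\ge t)\ge u$. Its integral over $u$ is $\mathbb EZ$. Let $Q_j(u)$ and $R_j(u)$ be the upper quantiles of $\Delta_j$ conditional on $H_j$ and on $L_j$, respectively. Then

$$P\big(H_j\cap\{\Delta_j\ge Q_j(u)\}\big)\ge uq_j,\qquad P\big(L_j\cap\{\Delta_j\ge R_j(u)\}\big)\ge uK'q_j.$$

Put $\rho=\mathsf M_\kappa^s(1,K')$. The mean $\mathsf M_\kappa^s$ is monotone and homogeneous, so (2) and Step 3 give

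$$P\big(E_j\cap\{\Delta_j\ge(1-s)Q_j(u)+sR_j(u)\}\big)\ge u\rho q_j.$$

Thus the nonnegative variable $\Delta_j^+\mathbf 1_{E_j}$ has upper $(u\rho q_j)$-quantile at least $(1-s)Q_j(u)+sR_j(u)$. Integrating over $u\in(0,1)$,

$$\mathbb E[\Delta_j^+\mathbf 1_{E_j}]\ge\rho q_j\int_0^1\big((1-s)Q_j(u)+sR_j(u)\big)du=\rho\big((1-s)y_j+sq_j\nu_j\big).$$

By disjointness and (7),

$$W(D)\ge\sum_j\mathbb E[\Delta_j^+\mathbf 1_{E_j}]\ge(1-s)\rho\sum_jy_j.$$

Letting $K'\uparrow K$ proves the inequality. The last claim of the lemma follows from $W(D)\le W(S)$. ∎

## Appendix C: Proof of Theorem 3

For one patient, let $\psi(t)=\mathbb E(t-\theta_0)^+$. This function is nonnegative and nondecreasing. Independence gives

$$W(S)=\mathbb E\max_{j\in S}\psi(\theta_j),\qquad w_{j\tau}=\mathbb E[\psi(\theta_j)\mathbf 1\{\theta_j>\tau\}]\ge a_{j\tau}\psi(\tau).\tag{8}$$

### C.1 Value of the Relaxation

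**Lemma 4 (Relaxation Bound).** The optimal value $B$ of (5) is at least $0.49\,\mathrm{LP}$.

*Proof.* Fix a patient and a nonempty menu $S$. By continuity, there is $\tau^*$ with $\sum_{j\in S}a_{j\tau^*}=1/2$. Let $\tau=\tau_i(S)$ be the smallest of her cutoffs that is at least $\tau^*$. It exists because some $a_{j\tau^*}$ is at least $1/(2M)$. Each $a_{j\tau}$ is within $1/(100M)$ of $a_{j\tau^*}$, so $a:=\sum_{j\in S}a_{j\tau}$ lies in $[0.49,0.5]$.

Provider $j$ is selected whenever $\theta_j>\max\{\tau,\theta_0\}$ and no other provider in $S$ exceeds $\tau$. Hence $q_j(S)\ge p_{j\tau}/2$. By (8),

$$W(S)\le\psi(\tau)+\sum_{j\in S}\mathbb E\big(\psi(\theta_j)-\psi(\tau)\big)^+=(1-a)\psi(\tau)+\sum_{j\in S}w_{j\tau}\le\frac1a\sum_{j\in S}w_{j\tau}.$$

Take an optimal solution of (1). Let $x_{i\tau}$ be the total weight of the nonempty sets $S$ with $\tau_i(S)=\tau$, and let $x_{ij\tau}$ be the weight of those that also contain $j$. The bounds above show that this is feasible for (5) and has value at least $0.49\,\mathrm{LP}$. ∎

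### C.2 Price of a Selection

**Lemma 5 (Selection Bound).** Fix a patient and a cutoff $\tau$, and omit both subscripts. For every set $T$ of providers with $p_j>0$,

$$\sum_{j\in T}\frac{w_j}{p_j}\,q_j(T)\le W(T)+\psi(\tau)\Big(1+\sum_{j\in T}a_j\Big).$$

*Proof.* Let $m_j=\mathbb E[\Delta_j\mid\Delta_j>0]$ and $F(t)=\Pr(\theta_0<t)$. We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

*(i) We have $m_jq_j(T)\le y_j(T)$.* The function $F$ is log-concave, so

$$r(t)=\frac{\psi(t)}{F(t)}=\int_0^\infty\frac{F(t-u)}{F(t)}\,du$$

is nondecreasing where $F>0$. The function $G(t)=\prod_{l\in T\setminus\{j\}}\Pr(\theta_l<t)$ is also nondecreasing. Moreover,

$$y_j(T)=\mathbb E[(rFG)(\theta_j)],\qquad q_j(T)=\mathbb E[(FG)(\theta_j)],\qquad m_j=\frac{\mathbb E[(rF)(\theta_j)]}{\mathbb EF(\theta_j)}.$$

Apply the association inequality to $r$ and $G$ under the distribution of $\theta_j$ weighted by $F$.

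*(ii) We have $w_j\le m_jp_j+a_j\psi(\tau)$.* Write $\bar\theta=\max\{\tau,\theta_0\}$. Splitting $\theta_j-\theta_0$ at $\bar\theta$ gives

$$w_j=\mathbb E(\theta_j-\bar\theta)^++a_j\psi(\tau).$$

Let $A(t)=\Pr(\theta_j>t)$ and $d(t)=\mathbb E[\theta_j-t\mid\theta_j>t]$, with $d=0$ where $A=0$. Log-concavity of $A$ makes $d$ nonincreasing. Where $A>0$, the function $g(t)=\min\{1,A(\tau)/A(t)\}$ is nondecreasing, and $A(\bar\theta)=(Ag)(\theta_0)$. Therefore

$$\mathbb E(\theta_j-\bar\theta)^+=\mathbb E[(dA)(\bar\theta)]\le\mathbb E[(dAg)(\theta_0)]\le\frac{\mathbb E[(dA)(\theta_0)]}{\mathbb EA(\theta_0)}\,\mathbb E[(Ag)(\theta_0)]=m_jp_j.$$

The second inequality is the association inequality for $-d$ and $g$, under the distribution of $\theta_0$ weighted by $A$.

*(iii) Combining the bounds.* By (i) and (ii), the sum in the lemma is at most

$$W(T)+\psi(\tau)\sum_{j\in T}\frac{a_j}{p_j}\,q_j(T).$$

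We may assume $\psi(\tau)>0$, so that $F(\tau)>0$. Let $\ell_j$ be the probability that $j$ is selected from $T$ with $\theta_j\le\tau$. Then $q_j(T)\le p_j+\ell_j$. These events are disjoint and imply $\theta_0<\tau$, so $\sum_j\ell_j\le F(\tau)$. Also $p_j\ge a_jF(\tau)$. Hence $\sum_ja_jq_j(T)/p_j\le\sum_ja_j+1$. ∎

### C.3 Surplus of the Algorithm

Let $V$ be the expected surplus of Algorithm 2, and put $\alpha=1/55$.

**Congestion.** Every offered provider satisfies $\lambda_j\le6w_{ij\tau}/p_{ij\tau}$. Condition on a patient's cutoff and on her set $T$ of offered and available providers, both of which are independent of her utilities. Lemmas 3(b) and 5 give

$$\sum_jb_j\pi_j\le6V+6\alpha\sum_{i,\tau}\psi_i(\tau)\Big(x_{i\tau}+\sum_ja_{ij\tau}x_{ij\tau}\Big).$$

The constraints of (5) give $x_{i\tau}\le2.05\sum_ja_{ij\tau}x_{ij\tau}$. Using (8), we obtain

$$\sum_jb_j\pi_j\le6V+18.3\,\alpha B\le6V+B/3.\tag{9}$$

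**Value of the remaining options.** Condition on a patient's cutoff $\tau$ and on the providers available when she responds. Let $J$ be the set of available providers that pass the test in step 4. Put $Z_j=\psi(\theta_j)\mathbf 1\{\theta_j>\tau,\ j\in S\}$. By (8), her conditional expected surplus is at least $\mathbb E\max_{j\in J}Z_j$.

For nonnegative numbers, $\max_jZ_j\ge\sum_jZ_j-\sum_{j<l}\min\{Z_j,Z_l\}$. Also

$$\min\{Z_j,Z_l\}\le\tfrac12\big(Z_j\mathbf 1\{Z_l>0\}+Z_l\mathbf 1\{Z_j>0\}\big).$$

Independence of the utilities and the pairwise bound for dependent rounding now give

$$\mathbb E\max_{j\in J}Z_j\ge\sum_{j\in J}\xi_jw_{j\tau}\Big(1-\frac12\sum_l\xi_la_{l\tau}\Big)\ge\frac34\sum_{j\in J}\xi_jw_{j\tau}.\tag{10}$$

**Total surplus.** A triple $(i,j,\tau)$ that fails the test in step 4 has $w_{ij\tau}\le\lambda_jp_{ij\tau}/6$. Together, such triples contribute at most $\frac16\sum_j2c_j\lambda_j=B/3$ to the objective of (5). Summing (10) over patients and applying Lemma 3(a) and then (9),

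$$V\ge\frac{3\alpha}4\Big(B-\frac B3-\sum_jb_j\pi_j\Big)\ge\frac3{220}\Big(\frac B3-6V\Big).$$

Thus $238V\ge B$, and Lemma 4 gives $V\ge0.49\,\mathrm{LP}/238\ge\mathrm{LP}/500$. Program (5) has $O(NM^3)$ variables and constraints, and the remaining steps take polynomial time. ∎
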